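# A short convergence proof of the Newton–FADI iteration for a nonsymmetric algebraic Riccati equation from transport theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Li and Dong proved that their Newton–FADI iteration for the transport Riccati equation is locally quadratically convergent when the relative error of each inner solve is at most proportional to the current outer error. We give an elementary, self-contained proof under the same condition. In a suitable weighted $\ell^1$ norm, the quadratic term of the equation has norm at most one and both halves of the minimal solution have norm less than one. The theorem then follows without M-matrix theory, spectral information or a perturbation lemma. The proof covers all parameters $(\alpha,c)\neq(0,1)$ and gives an explicit convergence radius, which in this norm is independent of the dimension when $c<1$. Under the same conditions, two fixed-point schemes are shown to be locally linearly convergent.

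*MSC:* 65F30, 65H10, 15A24

*Keywords:* Nonsymmetric algebraic Riccati equation; Inexact Newton method; Fixed-point iteration; Weighted norm; Factored ADI iteration

## 1. Introduction

A discretized model of particle transport leads to the nonsymmetric algebraic Riccati equation (NARE) [1,2]

$$XCX-AX-XD+B=0, \tag{1.1}$$

with $n\times n$ coefficients

$$A=\Delta-eq^T,\qquad B=ee^T,\qquad C=qq^T,\qquad D=\Gamma-qe^T.$$

Here $e=(1,\dots,1)^T$, $\Delta=\operatorname{Diag}(\delta_i)$, $\Gamma=\operatorname{Diag}(\gamma_i)$ and

$$q_i=\frac{c_i}{2\omega_i},\qquad \delta_i=\frac1{c\omega_i(1+\alpha)},\qquad \gamma_i=\frac1{c\omega_i(1-\alpha)}.$$

The parameters satisfy $0\le\alpha<1$ and $0<c\le1$. The quadrature nodes and weights satisfy $0<\omega_i<1$, $c_i>0$ and $\sum_i c_i=1$. One seeks the minimal positive solution $X^*$. The case $(\alpha,c)=(0,1)$ is called critical and is excluded throughout.

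Guo and Laub [3] analysed Newton's method and fixed-point methods for (1.1). Lu [4,5] reduced the problem to an equation for two vectors, and Bini, Iannazzo and Poloni [6] related the matrix and vector Newton iterations. Yu, Li and Dong [7] solved each Newton equation approximately by the factored alternating-direction-implicit (FADI) iteration [8]. Their main convergence result [7, Theorem 4.5] gives local quadratic convergence for $\alpha\ne0$, $c\ne1$, under the inner accuracy condition recalled in (2.6) below.

The proof in [7] quotes the existence of $X^*$ and the nonsingularity of the Jacobian at the solution, and then applies the Banach lemma and a Taylor expansion. The nonsingularity is the substantial step, and it is usually obtained from M-matrix theory. For example, the general argument of Poloni [9] shows that the Jacobian is an M-matrix, after which singularity must still be excluded in the noncritical case. See [10] for a recent account.

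In this paper we replace these steps by the estimate

$$\|\Phi(x,y)\|\le\|x\|_\Delta\|y\|_\Gamma$$

for the bilinear term of the vector equation. A short induction with this estimate constructs the minimal solution and bounds it. A second application shows that the Newton equation is uniquely solvable near the solution, and a third gives the quadratic rate. The whole proof consists of Lemmas 3.1 and 3.2 and the proof of Theorem 3.3, and it uses no quoted result.

Several ingredients are classical. The partial fraction identity behind the estimate is the device that gives the zeroth moment of Chandrasekhar's $H$-function [11]. Moment relations of this kind occur in Juang's work on the coupled equations [1,12], and Bowden and Zweifel [13] studied the $H$-equation in an $L^1$ norm. Bounding a monotone iteration by a positive linear map is the existence argument of [14,9]. The Newton error identity is standard [3,9], as is the final triangle inequality, which also appears in [7]. Our contribution is to use the moments as a norm in which the linearized map is a strict contraction for all noncritical parameters.

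Section 2 puts the iterations in vector form and states the accuracy condition. Section 3 contains the convergence proofs. Section 4, which those proofs do not use, relates the accuracy condition to the ADI parameters.

Regarding notation, inequalities between vectors or matrices are entrywise, and $\circ$ is the Hadamard product. We write $w=(u,v)$ for a vector of $\mathbb R^{2n}$ with halves $u,v\in\mathbb R^n$, and put $e_{2n}=(e,e)$. The spectrum of $F$ is $\sigma(F)$, and $T$ is the matrix with entries $1/(\delta_i+\gamma_j)$.

## 2. The vector form of the iterative schemes

Define the bilinear map

$$\Phi(x,y)=(Zq,\,Z^Tq),\qquad Z=T\circ(xy^T).$$

Equation (1.1) can be written as $\Delta X+X\Gamma=uv^T$, where $u=Xq+e$ and $v=X^Tq+e$. Thus $X=T\circ(uv^T)$, and $w=(u,v)$ satisfies Lu's equation

$$w=e_{2n}+\Phi(u,v). \tag{2.1}$$

Conversely, a solution of (2.1) gives the solution $T\circ(uv^T)$ of (1.1). Both passages preserve positivity and order among positive solutions. Hence $X^*$ corresponds to the minimal positive solution $w^*=(u^*,v^*)$ of (2.1).

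Given the current iterate $w=(u,v)$, each of the three algorithms in [7] approximately solves

$$(\Delta-\bar uq^T)X+X(\Gamma-q\bar v^T)=uv^T+(e-u)\bar v^T+\bar u(e-v)^T. \tag{2.2}$$

Here $\bar w=(\bar u,\bar v)$ equals $w$ for Newton's method, $0$ for the fixed-point scheme FP1, and $e_{2n}$ for the scheme FP2. The exact step is $z=(x,y)=(Xq+e,X^Tq+e)$. In terms of $z$, equation (2.2) reads

$$X=T\circ\big(uv^T+(x-u)\bar v^T+\bar u(y-v)^T\big). \tag{2.3}$$

So solving (2.2) is equivalent to solving

$$z=e_{2n}+\Phi(u,v)+\mathcal K(\bar w)(z-w), \tag{2.4}$$

where $\mathcal K(\bar w)$ is the linear map $(h_1,h_2)\mapsto\Phi(h_1,\bar v)+\Phi(\bar u,h_2)$. Subtracting (2.1) at $w^*$ and using bilinearity, we obtain

$$\big(I-\mathcal K(\bar w)\big)(z-w^*)=\Phi(u-u^*,\,v-\bar v)+\Phi(u^*-\bar u,\,v-v^*). \tag{2.5}$$

Let $z^{(k)}$ be the exact step from $w^{(k)}$, and let $w^{(k+1)}$ be the approximation returned by the inner iteration. The accuracy condition is that, for a constant $C_F>0$,

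$$\|w^{(k+1)}-z^{(k)}\|\le\eta^{(k)}\|w^{(k)}-z^{(k)}\|,\qquad \eta^{(k)}\le C_F\|w^{(k)}-w^*\|. \tag{2.6}$$

The first inequality is the standing condition (4.4), respectively (4.7), under which the convergence theorems of [7] are formulated. The second is the hypothesis stated in those theorems. If (2.6) holds in one norm, it holds in any other after adjusting $\eta^{(k)}$ and $C_F$ by constant factors. Local quadratic convergence is also independent of the norm, so we are free to choose one.

## 3. Norm properties and convergence

### 3.1. Norm properties

Put $s=0$ if $c<1$, and $s=\alpha/(1-\alpha^2)$ if $c=1$. In both cases $0\le s<\gamma_j$ for all $j$. Define

$$\|x\|_\Delta=\sum_i\frac{q_i|x_i|}{\delta_i+s},\qquad \|y\|_\Gamma=\sum_j\frac{q_j|y_j|}{\gamma_j-s},\qquad \|(x,y)\|=\|x\|_\Delta+\|y\|_\Gamma,$$

and let $\kappa=\|e_{2n}\|$. Substituting the data gives

$$\kappa=c\quad\text{if }c<1,\qquad\qquad \kappa=\sum_i c_i\,\frac{1-\alpha^2}{1-\alpha^2(1-\omega_i)^2}\quad\text{if }c=1.$$

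Since $\alpha>0$ in the second case, we always have $\kappa<1$. We write $\mu=1-\kappa$. The shift $s$ serves only to include $c=1$.

**Lemma 3.1.** *For all $x,y\in\mathbb R^n$, we have $\|\Phi(x,y)\|\le\|x\|_\Delta\|y\|_\Gamma$.*

**Proof.** By the triangle inequality,

$$\|\Phi(x,y)\|\le\sum_{i,j}\frac{q_iq_j|x_i||y_j|}{\delta_i+\gamma_j}\Big(\frac1{\delta_i+s}+\frac1{\gamma_j-s}\Big)=\sum_{i,j}\frac{q_i|x_i|}{\delta_i+s}\cdot\frac{q_j|y_j|}{\gamma_j-s}.\qquad\square$$

**Lemma 3.2.** *Equation (2.1) has a minimal positive solution $w^*$. It satisfies $w^*\ge e_{2n}$, $\|u^*\|_\Delta\le\kappa$ and $\|v^*\|_\Gamma\le\kappa$.*

**Proof.** Set $w_0=0$ and $w_{m+1}=e_{2n}+\Phi(u_m,v_m)$. Since $\Phi$ has nonnegative coefficients, this sequence is nondecreasing and lies below every positive solution. Put $a_m=\|u_m\|_\Delta$ and $b_m=\|v_m\|_\Gamma$. If $a_m,b_m\le\kappa$, then Lemma 3.1 and monotonicity give

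$$a_{m+1}+b_{m+1}\le\kappa+a_mb_m\le\kappa+\min\{a_{m+1},b_{m+1}\},$$

so $a_{m+1},b_{m+1}\le\kappa$. The sequence is therefore bounded, and its limit has all the stated properties. $\square$

### 3.2. Convergence of the Newton–FADI iteration

The next theorem contains [7, Theorem 4.5].

**Theorem 3.3.** *Let $(\alpha,c)\ne(0,1)$, let $C_F>0$, and put $M=2C_F+1/\mu$. Suppose that $\|w^{(1)}-w^*\|\le 1/(2M)$ and that each Newton step is computed with the accuracy (2.6). Then every Newton equation has a unique solution, and*

$$\|w^{(k+1)}-w^*\|\le M\|w^{(k)}-w^*\|^2\le\tfrac12\|w^{(k)}-w^*\|,\qquad k\ge1.$$

*In particular, $w^{(k)}$ converges quadratically to $w^*$.*

**Proof.** Write $w=w^{(k)}$ and $d=\|w-w^*\|$, and assume inductively that $d\le1/(2M)$. Then $d\le\mu/2$. By Lemma 3.2, both $\|u\|_\Delta$ and $\|v\|_\Gamma$ are at most $\kappa+d\le1-\mu/2$. Lemma 3.1 gives $\|\mathcal K(w)h\|\le(1-\mu/2)\|h\|$, and hence

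$$\|(I-\mathcal K(w))h\|\ge\tfrac{\mu}{2}\|h\|\qquad\text{for all }h\in\mathbb R^{2n}.$$

Thus (2.4) with $\bar w=w$ has a unique solution $z$. The right side of (2.5) is now $-\Phi(u-u^*,v-v^*)$, whose norm is at most $d^2/2$ by Lemma 3.1. Therefore

$$\|z-w^*\|\le d^2/\mu\le d. \tag{3.1}$$

It follows that $\|w-z\|\le2d$, and (2.6) yields

$$\|w^{(k+1)}-w^*\|\le\|w^{(k+1)}-z\|+\|z-w^*\|\le2C_Fd^2+d^2/\mu=Md^2\le d/2. \tag{3.2}$$

This completes the induction. $\square$

**Remark.** For $c<1$ we have $M=2C_F+1/(1-c)$. For a given $C_F$, the radius and the rate constant in the weighted norm therefore depend neither on $n$ nor on $\alpha$.

### 3.3. Convergence of the FP-FADI iterations

The same lemmas give the conclusion of [7, Theorem 4.6], without the additional smallness conditions imposed there.

**Theorem 3.4.** *Let $(\alpha,c)\ne(0,1)$, $C_F>0$ and $\kappa<\theta<1$. Take $\bar w=0$ (FP1) or $\bar w=e_{2n}$ (FP2), put $a=\|\bar u\|_\Delta$ and $b=\|\bar v\|_\Gamma$, and define the norm*

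$$N(x,y)=(1-b)\|x\|_\Delta+(1-a)\|y\|_\Gamma.$$

*If $w^{(1)}$ is sufficiently close to $w^*$ and each step satisfies (2.6), then*

$$N(w^{(k+1)}-w^*)\le\theta\,N(w^{(k)}-w^*),\qquad k\ge1.$$

**Proof.** Since $a,b\le\kappa$, we have $\mu\|h\|\le N(h)\le\|h\|$. Lemma 3.1 gives $N(h)\le\|(I-\mathcal K(\bar w))h\|$, so the exact step $z$ from $w=w^{(k)}$ is well defined.

Suppose that $d=\|w-w^*\|\le\mu$. Because $0\le\bar w\le w^*$, Lemma 3.2 gives

$$\|v-\bar v\|_\Gamma\le\kappa+d-b\le(\kappa+d)(1-b),\qquad \|u^*-\bar u\|_\Delta\le\kappa-a\le(\kappa+d)(1-a).$$

By (2.5) and Lemma 3.1, $N(z-w^*)\le(\kappa+d)N(w-w^*)$. In particular, $\|w-z\|\le 2N(w-w^*)/\mu$. Condition (2.6) now gives

$$N(w^{(k+1)}-w^*)\le\big(\kappa+d+2C_Fd/\mu\big)N(w-w^*).$$

On a sufficiently small $N$-ball about $w^*$ we have $d\le\mu$ and the factor is at most $\theta$. The claim follows by induction. $\square$

## 4. Accuracy of the inner FADI iteration

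Condition (2.6) is a requirement on the inner solver, here as in [7]. We now describe how it depends on the ADI parameters and on the inner starting matrix for Newton's method.

Let $F=\Delta-uq^T$ and $G=\Gamma-qv^T$, and let $X$ solve (2.2) with $\bar w=w$. FADI is the ADI iteration in factored form. After $J$ steps with real parameters $f_j,g_j$, chosen so that $F+f_jI$ and $G+g_jI$ are nonsingular, the ADI iterate satisfies [7, Section 3.3]

$$Y^{(J)}-X=\varphi(F)\,(Y^{(0)}-X)\,\psi(G), \tag{4.1}$$

where

$$\varphi(t)=\prod_{j=1}^J\frac{g_j-t}{t+f_j},\qquad \psi(t)=\prod_{j=1}^J\frac{f_j-t}{t+g_j}.$$

Put

$$w^+=(Y^{(J)}q+e,\ (Y^{(J)})^Tq+e),\qquad \eta=\max_{\lambda\in\sigma(F),\,\tau\in\sigma(G)}|\varphi(\lambda)\psi(\tau)|.$$

**Proposition 4.1.** *Let $(\alpha,c)\neq(0,1)$. There are a neighbourhood of $w^*$ and a constant $L$, depending only on the data of (1.1), such that the following hold for every $w$ in this neighbourhood.*

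(i) *If $Y^{(0)}=T\circ(uv^T)$, then $\|w^+-z\|\le L\eta\|w-z\|$.*

(ii) *If $Y^{(0)}=0$, then $\|w^+-z\|\le L\eta$.*

(iii) *The parameters and $J$ can be chosen to make $\eta$ arbitrarily small.*

**Proof.** Take a compact neighbourhood on which $u,v>0$ and $\|w-w^*\|\le\mu/2$. Put

$$U=\operatorname{Diag}\big(\sqrt{u_i/q_i}\big),\qquad V=\operatorname{Diag}\big(\sqrt{v_i/q_i}\big),\qquad \hat u_i=\sqrt{u_iq_i},\qquad \hat v_i=\sqrt{v_iq_i}.$$

The matrices $U^{-1}FU=\Delta-\hat u\hat u^T$ and $VGV^{-1}=\Gamma-\hat v\hat v^T$ are symmetric. So (4.1) gives, in the spectral norm,

$$\|U^{-1}(Y^{(J)}-X)V^{-1}\|_2\le\eta\,\|U^{-1}(Y^{(0)}-X)V^{-1}\|_2.$$

Since $U^{\pm1}$ and $V^{\pm1}$ are uniformly bounded, $\|w^+-z\|\le L_0\eta\|Y^{(0)}-X\|_2$ for a constant $L_0$. By (2.3),

$$X-T\circ(uv^T)=T\circ\big((x-u)v^T+u(y-v)^T\big).$$

This proves (i). It also proves (ii), because $z$ is bounded by (3.1), and hence so is $X$.

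For (iii), note that $\hat u^T(\Delta+sI)^{-1}\hat u=\|u\|_\Delta<1$. Thus $\Delta+sI-\hat u\hat u^T$ is positive definite, and $\sigma(F)\subset(-s,\infty)$. Likewise $\sigma(G)\subset(s,\infty)$. With $f_j=1+s$ and $g_j=1-s$, every factor of $\varphi(\lambda)$ and $\psi(\tau)$ has the form $(1-t)/(1+t)$ with $t>0$. Hence $\eta\to0$ as $J\to\infty$. $\square$

**Remark.** The analysis in [7] starts each inner iteration from the current outer iterate. If that iterate is represented by the matrix $T\circ(uv^T)$, part (i) shows that $\eta=O(\|w-w^*\|)$ implies (2.6), so Theorem 3.3 applies.

The pseudocode in [7] starts the inner iteration from zero. For that start, the first inequality in (2.6) does not follow from (4.1) with the ADI factor $\eta$, and it must be imposed as a condition on the inner accuracy. Alternatively, one can require $\eta=O(\|w-w^*\|^2)$. Part (ii) then bounds $\|w^+-z\|$ by a multiple of $\|w-w^*\|^2$, and the argument in (3.2) again gives local quadratic convergence.
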